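\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{cl}{Corollary}
\newtheorem{lm}{Lemma}
\newtheorem{pp}{Proposition}
\newtheorem{as}{Assumption}[section]

\begin{document}
\title{\Large\bf Root-$n$ Maximum Score Estimation\\ without Linearity or a Global Single Index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{llsw} identify the maximum score parameter by a concave criterion and estimate it at the root-$n$ rate. Their primitive conditions require the choice probability to depend on a single index everywhere, and the regressors to have a linear regression on that index. We construct a concave criterion that needs neither condition. It suffices that the conditional quantiles of the error be free of the regressors on one interval of levels, however short. Heteroskedasticity at all other levels is unrestricted. The estimator uses no bandwidth, is root-$n$ asymptotically normal with two moments, and can be bootstrapped. An asymptotically equivalent estimator is computed by $O(d^2\log n)$ isotonic regressions. If the quantile restriction holds only on a closed set of levels of measure zero, every estimator generically fails to be root-$n$ consistent.
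\end{abstract}

\section{Introduction}\label{sec:intro}

The maximum score estimator of \citet{manski75,manski85} rests on a zero conditional median for the error of a binary choice model, and so tolerates heteroskedasticity of unknown form. The price is a nonconcave criterion, a cube-root rate with a non-Gaussian limit \citep{kp}, and failure of the bootstrap \citep{ah}. Smoothed and ReLU criteria restore normality at nonparametric rates \citep{horowitz,cgw}, but the information in the model is zero \citep{chamberlain}.

\citet[henceforth LLSW]{llsw} replace the indicator in the score by a strictly concave function. Their Theorem 1 shows that the maximizer is proportional to the true coefficient vector, and root-$n$ normality follows. The key hypothesis, their Condition (T.1.2), is that the maximizer reproduces the Bayes classifier. They verify it when the choice probability is a function of the true index and the regression of the regressors on that index is linear. These two conditions also underlie the slope consistency results of \citet{ruud83}, \citet{liduan} and \citet{cpy25,cpy26}. The first excludes most forms of heteroskedasticity. The second is typically justified by elliptical symmetry.

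Linearity can be avoided if the single index is kept, by reweighting \citep{ruud86}, by nonconcave criteria \citep{han,ks}, or by iterative kernel and sieve methods \citep{klty,kty}. The closest work to ours is \citet{gh}. With independent errors, bounded regressors and twice differentiable densities, they show that a zero-crossing of a truncated isotonic score is root-$n$ asymptotically normal. Without a single index, binary regression quantiles have been estimated at many levels, but at nonparametric rates \citep{kordas,volgushev}.

This paper obtains identification by a concave criterion, and root-$n$ normality, without either of the two conditions. We require that the level sets of the choice probability be parallel hyperplanes only for levels in some interval $\cT$, such as $(0.45,0.55)$. This follows from quantile independence on $\cT$, a restriction that lies between the single-quantile and full independence assumptions of \citet{manski88}; see \citet{mp} and \citet{zzx} for its use in other problems. There are three main results.
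\begin{enumerate}
\item A concave surrogate score has the true coefficient as its unique maximizer (Theorem \ref{thm:main}). Nothing like (T.1.2) is assumed, and the regressors may be skewed and partly discrete.
\item Every maximizer of the sample criterion is root-$n$ asymptotically normal (Theorem \ref{thm:normal}). The bootstrap is valid, computation is fast, and an interval around the median can be selected from the data (Corollaries \ref{cl:boot}--\ref{cl:adapt}).
\item The restriction cannot be weakened much. In a smooth benchmark model, root-$n$ estimation is possible if and only if the closure of the set of restricted levels has positive Lebesgue measure (Theorem \ref{thm:sharp}).
\end{enumerate}

Several ingredients are borrowed. The score inside our criterion is that of \citet{gh}, with a Lipschitz weight in place of their truncation. Under independence, its sign property is their Lemma 4.1. Related inequalities appear in \citet{lizhang}, \citet{kalai} and \citet[Proposition 1]{kty}, all under a global monotone index. Turning a sign property into a concave function is the dual gap construction for variational inequalities \citep{minty,fp}, and \citet{ckmy} use a worst-case reweighted convex loss to learn noisy halfspaces. What is new here is that the sign property holds at every parameter value when the index restriction holds only on a thin band, that the resulting concave program has standard asymptotics with no smoothness of the choice probability outside the band, and the characterization in Theorem \ref{thm:sharp}.

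\bigskip\noindent{\bf Organization:}
Section \ref{sec:setup} defines the criterion and Section \ref{sec:main} states the identification theorem. Section \ref{sec:primitive} gives primitive conditions and an example. Section \ref{sec:est} treats estimation, inference and computation, and Section \ref{sec:sharp} treats necessity. Section \ref{sec:concl} closes the paper. Proofs are collected in the appendix.

\section{Maximum Score and a Calibrated Surrogate}\label{sec:setup}

Let $Y=\1\{X'b_0+\varepsilon\ge0\}$ with $X\in\R^d$, $d\ge2$, and let $\eta=\eta(X)=\Pr(Y=1|X)$. The maximum score criterion and the surrogate of LLSW are
\[
Q_0(b)=\E[Y\1\{X'b\ge0\}+(1-Y)\1\{X'b<0\}],\qquad
Q_\phi(b)=\E[Y\phi(X'b)+(1-Y)\phi(-X'b)].
\]
We take the first coefficient to be positive and normalize it to one. Thus $X=(V,W')'$ and $b_0=(1,\beta_0')'$, with $\beta_0\in B\subset\R^k$ and $k=d-1$. Any intercept is absorbed in $\varepsilon$. Write $T_\gamma=V+W'\gamma$ and $T=T_{\beta_0}$.

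Let $\cM$ be the set of nondecreasing right-continuous functions from $\R$ to $[0,1]$. The isotonic regression of $Y$ on $T_\gamma$ is
\[
\pi_\gamma=h_\gamma(T_\gamma),\qquad h_\gamma\in\arg\min_{g\in\cM}\E(Y-g(T_\gamma))^2 .
\]
It is calibrated for every $\gamma$, meaning that $\E[Y|\pi_\gamma]=\pi_\gamma$.

Manski's score at level $\tau$ is $\E[(Y-\tau)\1\{T_\beta\ge a\}]$. We replace the indicator by the linear surrogate $T_\beta-a$, and use level $\tau$ only on the stratum $\{\pi_\gamma=\tau\}$. Calibration then removes the unknown threshold $a$. We weight the strata by a function $\omega\ge0$ and evaluate $\beta$ by its gain over the least favorable $\gamma$:
\begin{equation}\label{eq:Q}
Q_\omega(\beta)=\inf_{\gamma\in B}\E[\omega(\pi_\gamma)(Y-\pi_\gamma)(T_\beta-T_\gamma)]
=\inf_{\gamma\in B}G(\gamma)'(\beta-\gamma),
\end{equation}
where $G(\gamma)=\E[\omega(\pi_\gamma)(Y-\pi_\gamma)W]$. We call $Q_\omega$ the calibrated surrogate score. It is concave because it is an infimum of affine functions.

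\section{Main Results}\label{sec:main}

\subsection{Validity of the Calibrated Surrogate}

\begin{as}[Parallel Bayes Boundaries]\label{as:band}
There are an open interval $\cT\subseteq(0,1)$ and a continuous, strictly increasing function $q:\cT\to\R$ such that $J=q(\cT)$ lies in the support of $T$ and, almost surely,
\[
\sgn(\eta-\tau)=\sgn(T-q(\tau))\quad\text{for all }\tau\in\cT .
\]
\end{as}

The function $q$ is unknown. With $h=q^{-1}$, the assumption says that $\eta=h(T)$ when $T\in J$. On either side of this band, $\eta$ is an arbitrary function of $X$ that stays on the corresponding side of $\cT$.

\begin{as}[Weight Function]\label{as:weight}
The function $\omega:[0,1]\to[0,\infty)$ is Lipschitz, is not identically zero, and vanishes outside a compact subset of $\cT$.
\end{as}

Like $\phi$ in LLSW, the weight is fixed and does not vary with the sample size.

\begin{as}[Regularity Conditions]\label{as:reg}
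(i) $\E\|X\|<\infty$, and $T_\gamma$ has a Lebesgue density for each $\gamma\in B$.
(ii) $B$ is compact and convex, with $\beta_0$ in its interior.
(iii) For each $\gamma\in B$, almost surely, the conditional law of $W$ given $T_\gamma$ is not concentrated on an affine hyperplane of $\R^k$.
\end{as}

\begin{lm}[Sign Property]\label{lm:sign}
Under Assumptions \ref{as:band}--\ref{as:reg}, every $\gamma\in B$ satisfies
\[
G(\gamma)'(\beta_0-\gamma)\ \ge\ \E\big[\omega(\pi_\gamma)\,|\eta-\pi_\gamma|\,|T-q(\pi_\gamma)|\big]\ \ge\ 0 .
\]
The last inequality is strict if $\gamma\ne\beta_0$ and $\E\,\omega(\pi_\gamma)>0$.
\end{lm}

When $\gamma$ is far from $\beta_0$, the stratum $\{\pi_\gamma=\tau\}$ may lie mostly outside the band, where $\eta$ is not a function of $T$. This does no harm. Since $Y$ has mean $\tau$ on the stratum, its covariance with $T$ there is the mean of $(\eta-\tau)(T-q(\tau))$. The restriction at the single level $\tau$ makes this product nonnegative.

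\subsection{Behavior of the Fit near the True Parameter}

For uniqueness of the maximizer, the weight must be active when $\gamma$ is near $\beta_0$.

\begin{lm}[Active Weights]\label{lm:active}
Under Assumptions \ref{as:band}--\ref{as:reg}, the map $\gamma\mapsto\pi_\gamma$ is continuous from $B$ to $L^2$, and $\omega(\pi_{\beta_0})=\omega(\eta)$ almost surely. Moreover, $\E\,\omega(\pi_\gamma)>0$ for all $\gamma$ near $\beta_0$.
\end{lm}

\subsection{The Identification Theorem}

The two lemmas yield the following result.

\begin{thm}\label{thm:main}
Under Assumptions \ref{as:band}--\ref{as:reg}, $Q_\omega$ is concave and
\[
Q_\omega(\beta)<Q_\omega(\beta_0)=0\quad\text{for every }\beta\in B\setminus\{\beta_0\}.
\]
If $1/2\in\cT$ and $q(1/2)=0$, the identified vector $(1,\beta_0')'$ maximizes $Q_0$.
\end{thm}

The agreement between the surrogate solution and the Bayes classifier, which is a hypothesis in Theorem 1 of LLSW, is a conclusion here.

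\section{Primitive Conditions and an Example}\label{sec:primitive}

\subsection{Conditions on the Error and the Regressors}

Let $F(t|X)=\Pr(-\varepsilon\le t|X)$, so that $\eta=F(T|X)$. Suppose that, for a continuous and strictly increasing $q$,
\begin{equation}\label{eq:qi}
F(q(\tau)|X)=\tau\quad\text{for all }\tau\in\cT,\ \text{almost surely}.
\end{equation}

\begin{as}[Design]\label{as:design}
$\E\|X\|^2<\infty$, and one of the following holds.

(a) $\Var(W)$ is nonsingular, and $V$ has a positive conditional density $f(v|w)$ which is bounded by $L(w)$ and $L(w)$-Lipschitz in $v$, where $\E[(1+\|W\|^2)L(W)]<\infty$.

(b) $X$ is elliptically distributed, with any center and a positive density.
\end{as}

\begin{pp}\label{pp:design}
Suppose that \eqref{eq:qi} holds on an open interval $\cT$ and that Assumption \ref{as:design} holds. Then Assumptions \ref{as:band} and \ref{as:reg} (i), (iii) hold.
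\end{pp}

Case (a) places no shape restriction on the law of $W$, which may be discrete. Case (b) includes the three simulation designs of LLSW.

\subsection{An Example in Which the Fixed Surrogates Fail}

Let $\Lambda$ be the logistic distribution function. Let $\zeta\ge0$ be a nonzero smooth function with compact support in $(1,\infty)$ and $|\zeta'|<1$.

\begin{pp}\label{pp:fail}
Let $X\sim N(0,I_d)$, $\beta_0=0$, and $F(t|X)=\Lambda(t+\zeta(t)\tanh W_1)$. The hypotheses of Proposition \ref{pp:design} hold with $\cT=(0,\Lambda(1))$, and $\varepsilon$ has conditional median zero. Let $\phi$ be any concave, strictly increasing and differentiable function with polynomially bounded derivative. Then no positive multiple of $b_0$ maximizes $Q_\phi$ over a ball centered at the origin.
\end{pp}

Thus arbitrarily slight heteroskedasticity in one tail invalidates the logistic, probit and pseudo-Huber surrogates, even with Gaussian regressors. This is why we change the form of the criterion.

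\section{Calibrated Surrogate Estimation \& Standard Inference}\label{sec:est}

\subsection{Estimator}

Let $\E_n$ denote the sample mean. Let $\widehat h_\gamma\in\cM$ be a step function minimizing $\E_n(Y-g(T_\gamma))^2$, which is found by sorting and pooling adjacent violators. With $\widehat\pi_\gamma=\widehat h_\gamma(T_\gamma)$, define
\begin{equation}\label{eq:est}
\begin{gathered}
G_n(\gamma)=\E_n[\omega(\widehat\pi_\gamma)(Y-\widehat\pi_\gamma)W],\qquad
Q_{\omega,n}(\beta)=\inf_{\gamma\in B}G_n(\gamma)'(\beta-\gamma),\\
\widehat\beta\in\arg\max_{\beta\in B}Q_{\omega,n}(\beta).
\end{gathered}
\end{equation}
Because $G_n$ takes finitely many values, $Q_{\omega,n}$ is concave and piecewise linear. A maximizer therefore exists, and any choice may be used.

\subsection{Asymptotic Properties}

Let $m_\gamma(t)=\E[W|T_\gamma=t]$.

\begin{as}\label{as:asym}
(i) The observations are i.i.d.\ and $\E\|X\|^2<\infty$.
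(ii) The functions $q$ and $h$ are locally Lipschitz.
(iii) A version of $m_\gamma(t)$ is locally Lipschitz in $(t,\gamma)$, for $t\in J$ and $\gamma$ in a neighborhood of $\beta_0$.
(iv) $\E\,\omega(\pi_\gamma)>0$ for every $\gamma\in B$.
\end{as}

Part (iii) asks for a Lipschitz regression where LLSW ask for a linear one. Part (iv) is automatic near $\beta_0$ by Lemma \ref{lm:active}, and Corollary \ref{cl:adapt} dispenses with it. Define
\begin{gather*}
A=\E[\omega(\eta)h'(T)\Var(W|T)],\qquad
\Omega=\E[\omega(\eta)^2\eta(1-\eta)\Var(W|T)],\\
\xi_n=\E_n[\omega(\eta)(Y-\eta)(W-m_{\beta_0}(T))].
\end{gather*}
Both matrices are positive definite, by Assumption \ref{as:reg} (iii) and because $h'>0$ almost everywhere on $J$.

\begin{lm}[Linearization]\label{lm:lin}
Under Assumptions \ref{as:band}--\ref{as:reg} and \ref{as:asym} (i)--(iii), $\sup_{\gamma\in B}\|G_n(\gamma)-G(\gamma)\|\to_p0$. Moreover, for every sequence $\rho_n\to0$,
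\[
\sup_{\|\gamma-\beta_0\|\le\rho_n}
\frac{\|G_n(\gamma)-\xi_n+A(\gamma-\beta_0)\|}{n^{-1/2}+\|\gamma-\beta_0\|}\to_p0 .
\]
\end{lm}

\begin{thm}[Root-$n$ Asymptotic Normality]\label{thm:normal}
Under Assumptions \ref{as:band}--\ref{as:reg} and \ref{as:asym},
\begin{equation}\label{eq:AN}
\sqrt n(\widehat\beta-\beta_0)=A^{-1}\sqrt n\,\xi_n+o_p(1)\to_d N(0,A^{-1}\Omega A^{-1}).
\end{equation}
\end{thm}

The variance has the form that \citet[Theorem 4.1]{gh} obtain under full independence. Heteroskedasticity outside the band does not affect it.

\subsection{Primitive Conditions for Assumption \ref{as:asym}}

\begin{pp}\label{pp:asym}
Assumption \ref{as:design} implies Assumption \ref{as:asym} (iii). Under Assumptions \ref{as:weight} and \ref{as:design} (a), if $\eta(v,w)$ is continuous in $v$ and $\omega(\E Y)>0$, then Assumption \ref{as:asym} (iv) holds for every $B$.
\end{pp}

\subsection{Nonparametric Bootstrap}

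Inference does not require estimates of $h'$ or $m_{\beta_0}$. Let $\widehat\beta^*$ be the estimator \eqref{eq:est} computed from $n$ draws with replacement.

\begin{cl}\label{cl:boot}
Under the conditions of Theorem \ref{thm:normal}, the conditional law of $\sqrt n(\widehat\beta^*-\widehat\beta)$ given the data converges weakly in probability to $N(0,A^{-1}\Omega A^{-1})$.
\end{cl}

\subsection{Computation}

Evaluating the infimum in \eqref{eq:est} exactly is costly, but it can be avoided. We use the ellipsoid method, which \citet{luthi} applied to monotone variational inequalities. Let $B$ be a ball of radius $R$, and take it as the initial ellipsoid. At each step, let $\gamma$ be the current center. If $\gamma\notin B$, cut through $\gamma$ by a halfspace containing $B$. If $\gamma\in B$, stop when $G_n(\gamma)=0$, and otherwise cut by $\{\beta:G_n(\gamma)'(\beta-\gamma)\ge0\}$. After at most $\lceil2k(k+1)\log(Rn)\rceil+1$ steps, return the visited center $\widetilde\beta\in B$ with the smallest $\|G_n\|$.

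\begin{cl}\label{cl:comp}
Under the conditions of Theorem \ref{thm:normal}, $\widetilde\beta-\widehat\beta=o_p(n^{-1/2})$.
\end{cl}

Each step takes $O(nd+n\log n+d^2)$ arithmetic operations. No step size or consistent starting value is needed.

\subsection{An Unknown Interval}

Suppose that the median restriction is maintained but the interval is unknown. Let $\kappa_n=n^{-1/2}\log n$, and let $D$ range over the rectangles in $\R^d$, including the empty set. The moment inequalities implied by the median restriction \citep[as in][]{chenlee} define the compact convex set
\[
C_n=\big\{\beta\in B:\ \E_n[(2Y-1)T_\beta\1\{X\in D\}]\ge-\kappa_n\text{ for all }D\big\},
\]
which we replace by $B$ if it is empty. Let $\check\beta(\omega)$ be the estimator \eqref{eq:est} with $C_n$ in place of $B$ in both the infimum and the maximum.

For $j\ge1$, let $\cT_j=(\frac12-2^{-j},\frac12+2^{-j})$ and $\omega_j(\tau)=(2^{-j-1}-|\tau-\frac12|)_+$. Let $\widehat\jmath$ be the smallest $j\le n$ such that
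\begin{equation}\label{eq:select}
\sup_{\gamma\in C_n}\ \inf_{\tau\in\cT_j}\ \sup_{a\in[-\infty,\infty]}\ \inf_D\
\E_n[(Y-\tau)\sgn(T_\gamma-a)\1\{X\in D\}]\ge-\kappa_n,
\end{equation}
with $\widehat\jmath=n$ if there is none. Call a level $\tau$ \emph{parallel} if $(\eta-\tau)\sgn(T-a)\ge0$ almost surely for some $a\in[-\infty,\infty]$. Let $j_0\le\infty$ be the smallest $j$ for which all levels in $\cT_j$ are parallel.

\begin{cl}\label{cl:adapt}
Suppose that Assumptions \ref{as:reg} and \ref{as:asym} (i) hold, that $\sgn(\eta-1/2)=\sgn(T)$ almost surely, and that $\Pr(TT_\beta<0)>0$ for all $\beta\in B\setminus\{\beta_0\}$.

(a) $\sup_{\beta\in C_n}\|\beta-\beta_0\|\to_p0$. In particular, $\check\beta(\omega_{\widehat\jmath})$ is consistent without Assumption \ref{as:band}.

(b) If Assumptions \ref{as:band}, \ref{as:weight} and \ref{as:asym} (ii)--(iii) hold, then $\check\beta(\omega)$ satisfies \eqref{eq:AN}.

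(c) If $j_0<\infty$, then $\Pr(\widehat\jmath=j_0)\to1$. If also the conditions of (b) hold for $\omega=\omega_{j_0}$, then $\check\beta(\omega_{\widehat\jmath})$ satisfies \eqref{eq:AN} with that weight.
\end{cl}

As usual after model selection, part (c) holds for each fixed distribution, and we claim no uniformity.

\section{How Many Quantile Restrictions Are Needed}\label{sec:sharp}

Now let $\cT\subseteq(0,1)$ be any set containing $1/2$, and let $S$ be the closure of $\Lambda^{-1}(\cT)$ in $\R$. Fix an integer $s\ge2$. Let $\mathcal N$ be the Banach space of functions $\nu:\R\times\R^k\to\R$ that vanish on $S\times\R^k$ and whose partial derivatives of orders $0$ to $s$ are bounded and uniformly continuous. Its norm is the largest supremum norm of these derivatives. With $B$ as in Assumption \ref{as:reg} (ii), the benchmark model is
\[
X\sim N(0,I_d),\qquad F(t|X)=\Lambda(t+\nu(t,W)),\qquad
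(\beta_0,\nu)\in\Theta=\operatorname{int}B\times\{\nu\in\mathcal N:\|\nu\|<1/2\}.
\]
Every member satisfies \eqref{eq:qi} with $q=\Lambda^{-1}$. The model favors the researcher: the design is Gaussian, the restricted quantiles are known, and the error law is smooth.

\begin{thm}\label{thm:sharp}
An estimator of $\beta_0$ that is root-$n$ consistent at every point of $\Theta$ exists if and only if the closure of $\cT$ has positive Lebesgue measure. If that measure is zero, then for every estimator the points at which it is root-$n$ consistent form a meager subset of $\Theta$.
\end{thm}

For $\cT=\{1/2\}$, the phenomenon is that of \citet{chamberlain}; see also \citet{ckt}. If $\cT$ contains an interval, Corollary \ref{cl:adapt} (b) applies at every point of $\Theta$. Hence, among sets $\cT$ whose boundary has measure zero, the calibrated surrogate attains the root-$n$ rate throughout $\Theta$ whenever any estimator does. For nowhere dense sets of positive measure, our proof uses a different estimator that relies on knowledge of $q$.

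\section{Conclusions}\label{sec:concl}

Identification by a concave criterion and standard root-$n$ inference need neither linear regressions among the regressors nor a global single index. An arbitrarily short interval of quantile restrictions is enough, and a closed null set of them is not.

The comparison with LLSW has two qualifications. Our sample criterion is not smooth, and it involves a one-dimensional isotonic regression. We also require a continuously distributed index and a link that is increasing and regular on the band. Their formal index condition allows any measurable link with the correct signs, so such irregular links with a linear design remain covered by their result and not by ours. Our results are asymptotic, and we have not studied finite-sample performance.

\appendix
\section{Mathematical Proofs}

Throughout, $\|\cdot\|_2$ is the population $L^2$ norm, and $c,C$ are positive constants that may change between occurrences. When $\E$ is applied to an estimated function, the sample is held fixed. Suprema are understood in outer probability.

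Under Assumptions \ref{as:band} and \ref{as:weight}, fix $\tau_1<\tau_1'<\tau_2'<\tau_2$ in $\cT$ with $\supp\omega\subset(\tau_1',\tau_2')$. Put $K=[q(\tau_1),q(\tau_2)]$ and $K'=[q(\tau_1'),q(\tau_2')]$. Let $[u]$ be the point of $[\tau_1,\tau_2]$ nearest to $u$, so that $\omega([u])=\omega(u)$. Let $H\in\cM$ equal $h$ on $K$, $\tau_1$ to the left of $K$, and $\tau_2$ to the right. Assumption \ref{as:band} gives
\begin{equation}\label{eq:clip}
[\eta]=H(T)\quad\text{almost surely}.
\end{equation}

\subsection{Facts about Isotonic Regression}

These facts are standard, and we include short proofs.

\begin{lm}\label{lm:iso}
Let $Y\in\{0,1\}$, and let $U$ be integrable, with an atomless or finitely supported law. A minimizer $g_0\in\cM$ of $\E(Y-g(U))^2$ exists, and $\pi=g_0(U)$ has the following properties.

(a) $\E[Y|\pi]=\pi$, and $\E[(Y-\pi)g(U)]\le0$ for all $g\in\cM$.

(b) $\E[\omega(\pi)(Y-\pi)U]\le0$ for every Lipschitz $\omega\ge0$.

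(c) If $g\in\cM$ takes values in $[\tau_1,\tau_2]$, then $\E(g(U)-[\pi])^2\le\E(Y-g(U))^2-\E(Y-[\pi])^2$. The same holds for every $g\in\cM$ with $\pi$ in place of $[\pi]$.
\end{lm}

\begin{proof}
Existence follows from Helly's selection theorem in the atomless case and from compactness in the finite case. Truncation to $[0,1]$ does not increase the loss, so $g_0$ is also optimal among all bounded, nondecreasing, right-continuous functions.

If $\chi$ is Lipschitz, $g_0+e\chi(g_0)$ is such a function for small $e$ of either sign. Hence $\E[(Y-\pi)\chi(\pi)]=0$, which gives $\E[Y|\pi]=\pi$. The perturbation $g_0+eg$ with $e>0$ gives the rest of (a).

Let $\chi_N$ be the identity truncated to $[-N,N]$. If $e>0$ and $eN\operatorname{Lip}(\omega)\le1$, then $g_0+e\omega(g_0)\chi_N$ is nondecreasing. Thus $\E[\omega(\pi)(Y-\pi)\chi_N(U)]\le0$, and letting $N\to\infty$ gives (b).

For (c), it suffices to show $\E[(Y-[\pi])(g(U)-[\pi])]\le0$. Part (a) gives $\E[(Y-\pi)(g(U)-[\pi])]\le0$, and $(\pi-[\pi])(g(U)-[\pi])\le0$ pointwise. The same argument applies to the interval $[0,1]$.
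\end{proof}

\subsection{Proof of Lemma \ref{lm:sign}}

Write $\pi=\pi_\gamma$. The function $\omega q$, extended by zero, is bounded. By Lemma \ref{lm:iso} (b) and then (a),
\begin{align*}
G(\gamma)'(\beta_0-\gamma)&=\E[\omega(\pi)(Y-\pi)(T-T_\gamma)]\\
&\ge\E[\omega(\pi)(Y-\pi)T]=\E[\omega(\pi)(\eta-\pi)(T-q(\pi))].
\end{align*}
Where $\omega(\pi)>0$ we have $\pi\in\cT$, so $\eta-\pi$ and $T-q(\pi)$ have the same sign. This proves the inequalities. If the last expectation is zero, then $W'(\beta_0-\gamma)=q(\pi)-T_\gamma$ almost surely on $\{\omega(\pi)>0\}$. This event and the right side are both determined by $T_\gamma$. By Assumption \ref{as:reg} (iii), either $\gamma=\beta_0$ or the event is null. \qed

\subsection{Proof of Lemma \ref{lm:active}}

For $g\in\cM$ we have $g(t)=\int_0^1\1\{g(t)>u\}du$, and each set $\{g>u\}$ is a half-line, $\R$, or empty. Therefore
\begin{equation}\label{eq:cont}
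\sup_{g\in\cM}\E|g(T_{\tilde\gamma})-g(T_\gamma)|\le
e:=\sup_t\Pr\big(|T_\gamma-t|\le|W'(\tilde\gamma-\gamma)|\big).
\end{equation}
The distribution function of $T_\gamma$ is uniformly continuous, so $e\to0$ as $\tilde\gamma\to\gamma$. Using \eqref{eq:cont} twice and the optimality of $h_{\tilde\gamma}$ gives
$\E(Y-h_{\tilde\gamma}(T_\gamma))^2\le\E(Y-\pi_\gamma)^2+4e$.
By Lemma \ref{lm:iso} (c), $\|h_{\tilde\gamma}(T_\gamma)-\pi_\gamma\|_2^2\le4e$. Also $\|h_{\tilde\gamma}(T_\gamma)-\pi_{\tilde\gamma}\|_2^2\le e$. This proves continuity.

By \eqref{eq:clip}, $H(T)$ minimizes $\E(Y-f(X))^2$ over all $f$ with values in $[\tau_1,\tau_2]$. Lemma \ref{lm:iso} (c) with $g=H$ then gives $[\pi_{\beta_0}]=H(T)=[\eta]$, so $\omega(\pi_{\beta_0})=\omega(\eta)$. Its mean is positive because $\omega\circ h$ is positive on an open interval in the support of $T$. Continuity gives the last claim. \qed

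\subsection{Proof of Theorem \ref{thm:main}}

Lemma \ref{lm:sign} and the choice $\gamma=\beta_0$ give $Q_\omega(\beta_0)=0$. Let $\beta\ne\beta_0$ and $\gamma=\beta_0+t(\beta-\beta_0)$, with $t\in(0,1)$ so small that $\E\,\omega(\pi_\gamma)>0$. This is possible by Lemma \ref{lm:active}. The strict part of Lemma \ref{lm:sign} gives
\[
Q_\omega(\beta)\le G(\gamma)'(\beta-\gamma)=-\frac{1-t}{t}\,G(\gamma)'(\beta_0-\gamma)<0 .
\]
Finally, $Q_0(b)=\E[1-\eta]+\E[(2\eta-1)\1\{X'b\ge0\}]$. This is maximized at $b_0$ when $\sgn(2\eta-1)=\sgn(T)$. \qed

\subsection{Proof of Proposition \ref{pp:design}}

If $T>q(\tau)$, then $T\ge q(\tau')$ for some $\tau'>\tau$ in $\cT$, and so $\eta\ge\tau'>\tau$. The case $T<q(\tau)$ is symmetric, and $T=q(\tau)$ gives $\eta=\tau$.

In case (a), $T_\gamma$ has the positive density $p_\gamma(t)=\E f(t-W'\gamma|W)$. Given $T_\gamma=t$, the law of $W$ has the positive density
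\begin{equation}\label{eq:bayes}
w\mapsto f(t-w'\gamma|w)/p_\gamma(t)
\end{equation}
with respect to its marginal law, which is not concentrated on an affine hyperplane. In case (b), $(T_\gamma,W)$ has a positive Lebesgue density. In both cases the support of $T$ is $\R$, and Assumption \ref{as:reg} (i) and (iii) hold. \qed

\subsection{Proof of Proposition \ref{pp:fail}}

The function $F(\cdot|X)$ is a continuous, strictly increasing distribution function that equals $\Lambda$ on $(-\infty,1]$. This gives the first claims. For $a>0$, the derivative of $Q_\phi$ at $ab_0$ with respect to the coefficient of $W_1$ is
\[
\E[\{\eta\phi'(aV)-(1-\eta)\phi'(-aV)\}W_1]=\E\big[\{\phi'(aV)+\phi'(-aV)\}\,\E(\eta W_1|V)\big].
\]
Here $\phi'>0$. The inner expectation is zero when $\zeta(V)=0$. It is positive when $\zeta(V)>0$, since $\eta$ is then strictly increasing in $W_1$. So the derivative is positive. Its direction is tangent to the centered sphere through $ab_0$, and hence $ab_0$ is not a maximizer even on that sphere. \qed

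\subsection{Proof of Lemma \ref{lm:lin}}

\noindent{\bf Step 1: Donsker classes and uniform convergence.}
Let $\mathcal F=\{g(T_\gamma):g\in\cM,\gamma\in\R^k\}$. By right-continuity this class is pointwise measurable. Each member is uniformly within $e$ of $e\sum_{1\le j\le1/e}\1\{g(T_\gamma)\ge je\}$. The summands are indicators of halfspaces, which form a VC class. Hence the logarithm of the $2e$-covering number of $\mathcal F$ in $L^2(Q)$ is at most $Ce^{-1}\log(C/e)$, uniformly over probability measures $Q$.

Write $Z=(Y,X)$ and $\bar F(z)=C(1+\|w\|)$. Let $\varphi(z,\tau)$ be bounded by $\bar F(z)$ and $\bar F(z)$-Lipschitz in $\tau\in[0,1]$. Applying the covering bound to the measure proportional to $\bar F^2dQ$ shows that $\{\varphi(Z,f):f\in\mathcal F\}$ has a finite uniform entropy integral. Its envelope is square integrable, so the class is Donsker \citep[Theorem 2.5.2]{vw}. In particular,
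\begin{equation}\label{eq:donsker}
\begin{gathered}
\sup_{f\in\mathcal F}|(\E_n-\E)\varphi(Z,f)|=O_p(n^{-1/2}),\\
\sup_{\|f-\tilde f\|_2\le e_n}|(\E_n-\E)\{\varphi(Z,f)-\varphi(Z,\tilde f)\}|=o_p(n^{-1/2})\quad\text{if }e_n\to0 .
\end{gathered}
\end{equation}
The second line uses
\begin{equation}\label{eq:ui}
\sup_{\|f-\tilde f\|_2\le e_n}\E[\bar F^2|f-\tilde f|]\to0,
\end{equation}
which holds because $|f-\tilde f|\le1$ and $\bar F^2$ is integrable.

By Lemma \ref{lm:iso} (c), $\sup_\gamma\|\widehat\pi_\gamma-\pi_\gamma\|_2^2\le2\sup_f|(\E_n-\E)(Y-f)^2|\to_p0$. Together with \eqref{eq:donsker} for $\varphi=\omega(\tau)(y-\tau)w$, this proves the first claim.

\medskip\noindent{\bf Step 2: Rate of the truncated fit.}
Write $\delta=\gamma-\beta_0$. From here on, all orders are uniform over $\|\delta\|\le\rho_n$. Put
\[
\widehat f=[\widehat\pi_\gamma],\qquad f_\gamma=H(T_\gamma),\qquad f_0=H(T).
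\]
Since $H$ is Lipschitz, $|f_\gamma-f_0|\le C|W'\delta|$. For $f$ with values in $[\tau_1,\tau_2]$, let
\[
\mathcal R(f)=\E(Y-f)^2-\E(Y-f_0)^2=\|f-f_0\|_2^2+2\E[(\eta-f_0)(f_0-f)].
\]
The last integrand is nonnegative by \eqref{eq:clip}, so $\mathcal R(f)\ge\|f-f_0\|_2^2$.

Next, $|\eta-f_0|\le C\operatorname{dist}(T,K)$. Indeed, on a compact neighborhood of $K$ we have $\eta=h(T)$ with $h$ Lipschitz, and elsewhere $|\eta-f_0|\le1$. If $f_\gamma\ne f_0$, then $\operatorname{dist}(T,K)\le|W'\delta|$. It follows that $\mathcal R(f_\gamma)\le C\|\delta\|^2$.

Lemma \ref{lm:iso} (c) for the empirical measure gives $\E_n(Y-\widehat f)^2\le\E_n(Y-f_\gamma)^2$. Therefore
\[
\|\widehat f-f_0\|_2^2\le C\|\delta\|^2+\big|(\E_n-\E)\{(Y-\widehat f)^2-(Y-f_\gamma)^2\}\big|.
\]
The first line of \eqref{eq:donsker} shows that $\|\widehat f-f_\gamma\|_2\to_p0$. The second line then gives
\begin{equation}\label{eq:rate}
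\|\widehat f-f_0\|_2^2+\|\widehat f-f_\gamma\|_2^2\le C\|\delta\|^2+o_p(n^{-1/2}).
\end{equation}

\medskip\noindent{\bf Step 3: Localization.}
We claim that, with probability tending to one, for all $\|\delta\|\le\rho_n$,
\begin{equation}\label{eq:local}
\omega(\widehat h_\gamma(t))=0\quad\text{for every }t\notin K'.
\end{equation}
Let $\sigma=\min\supp\omega$ and $\sigma'=(\tau_1'+\sigma)/2$. Suppose that $\omega(\widehat h_\gamma(t))>0$ for some $t<q(\tau_1')$. By monotonicity, $[\widehat h_\gamma]-H\ge\sigma-\sigma'$ on the interval $I=(q(\tau_1'),q(\sigma'))$. For large $n$, $\Pr(T_\gamma\in I)\ge\Pr(T\in I)/2>0$. So $\|\widehat f-f_\gamma\|_2\ge c$, an event whose probability vanishes by \eqref{eq:rate}. The case $t>q(\tau_2')$ is symmetric.

\medskip\noindent{\bf Step 4: Centering.}
Let $\mu(\tau)=m_{\beta_0}(q([\tau]))$, which is Lipschitz, and let $\psi(z,\tau)=\omega(\tau)(y-\tau)(w-\mu(\tau))$. By Lemma \ref{lm:iso} (a) for the empirical measure, subtracting a function of $\widehat\pi_\gamma$ from $W$ does not change $G_n(\gamma)$. Hence $G_n(\gamma)=\E_n\psi(Z,\widehat f)$. Also $\E_n\psi(Z,f_0)=\xi_n$ and $\E\psi(Z,f_0)=0$. By \eqref{eq:donsker} and \eqref{eq:rate},
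\[
G_n(\gamma)=\xi_n+\E[\omega(\widehat f)(\eta-\widehat f)(W-\mu(\widehat f))]+o_p(n^{-1/2}).
\]

\medskip\noindent{\bf Step 5: The drift.}
Work on the event \eqref{eq:local}. Split the last expectation into $I_1+I_2+I_3$ according to
\[
\eta-\widehat f=(\eta-f_0)+(f_0-f_\gamma)+(f_\gamma-\widehat f).
\]
The integrand of $I_1$ vanishes unless $T_\gamma\in K'$ and $T\notin K$, which forces $\|W\|\|\delta\|\ge c$. Thus
\[
\|I_1\|\le C\|\delta\|\,\E[(1+\|W\|)\|W\|\1\{\|W\|\rho_n\ge c\}]=o(\|\delta\|).
\]
Since $T$ has a density, the Lipschitz function $H$ is differentiable at $T$ almost surely. Dominated convergence gives $\|f_\gamma-f_0-H'(T)W'\delta\|_2=o(\|\delta\|)$. By \eqref{eq:ui} and \eqref{eq:rate}, replacing $\widehat f$ by $f_0$ in $I_2$ costs $o_p(\|\delta\|)$. Hence
\[
I_2=-\E[\omega(f_0)H'(T)(W-\mu(f_0))W']\delta+o_p(\|\delta\|)=-A\delta+o_p(\|\delta\|).
\]
In $I_3$, everything except $W$ is a function of $T_\gamma$, so we may replace $W$ by $m_\gamma(T_\gamma)$. Where $\omega(\widehat f)>0$, we have $T_\gamma\in K'$ and thus $T_\gamma=q(f_\gamma)$. There, Assumption \ref{as:asym} (ii)--(iii) gives $\|m_\gamma(T_\gamma)-\mu(\widehat f)\|\le C(\|\delta\|+|f_\gamma-\widehat f|)$. By \eqref{eq:rate},
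\[
\|I_3\|\le C(\|\delta\|^2+\|f_\gamma-\widehat f\|_2^2)\le C\|\delta\|^2+o_p(n^{-1/2}).
\]
The three bounds prove the expansion. \qed

\subsection{Proof of Theorem \ref{thm:normal}}

Let $\bar\beta=\beta_0+A^{-1}\xi_n=\beta_0+O_p(n^{-1/2})$, which lies in $B$ with probability tending to one. Let $\lambda>0$ be the smallest eigenvalue of $A$.

The function $G$ is continuous by Lemma \ref{lm:active}. By Lemma \ref{lm:sign} and Assumption \ref{as:asym} (iv), for each $\rho>0$ the product $G(\gamma)'(\beta_0-\gamma)$ has a positive lower bound on $\{\gamma\in B:\|\gamma-\beta_0\|\ge\rho\}$. Uniform convergence and a diagonal argument give a sequence $\rho_n\to0$, with $\rho_n\ge n^{-1/4}$, such that with probability tending to one
\begin{equation}\label{eq:far}
G_n(\gamma)'(\bar\beta-\gamma)\ge n^{-1/8}\quad\text{for all }\gamma\in B\text{ with }\|\gamma-\beta_0\|>\rho_n .
\end{equation}
Apply Lemma \ref{lm:lin} with this sequence. There is a deterministic $r_n=o(n^{-1/2})$, with $r_n\ge n^{-3/4}$, such that with probability tending to one
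\[
\|G_n(\gamma)-A(\bar\beta-\gamma)\|\le\tfrac\lambda2\max\{r_n,\|\bar\beta-\gamma\|\}\quad\text{whenever }\|\gamma-\beta_0\|\le\rho_n .
\]
For these $\gamma$, with $C_1=\|A\|+\lambda/2$,
\begin{equation}\label{eq:near}
\begin{gathered}
\|G_n(\gamma)\|\le C_1\max\{r_n,\|\bar\beta-\gamma\|\},\\
G_n(\gamma)'(\bar\beta-\gamma)\ge\tfrac\lambda2\|\bar\beta-\gamma\|^2\quad\text{if }\|\bar\beta-\gamma\|\ge r_n .
\end{gathered}
\end{equation}
Together, \eqref{eq:far} and \eqref{eq:near} give $Q_{\omega,n}(\bar\beta)\ge-C_1r_n^2$.

Fix $\ell\ge1$ with $\lambda\ell^2/2>C_1$. With probability tending to one, $\|\bar\beta-\beta_0\|+\ell r_n\le\rho_n$. Let $\beta\in B$ satisfy $\|\beta-\bar\beta\|\ge2\ell r_n$, and let $\gamma$ be the point at distance $\ell r_n$ from $\bar\beta$ on the segment joining them. Then $\gamma\in B$ and $\beta-\gamma=-t(\bar\beta-\gamma)$ with $t\ge1$. By \eqref{eq:near},
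\[
Q_{\omega,n}(\beta)\le-t\,G_n(\gamma)'(\bar\beta-\gamma)\le-\tfrac\lambda2\ell^2r_n^2<Q_{\omega,n}(\bar\beta).
\]
Every maximizer is therefore within $2\ell r_n=o(n^{-1/2})$ of $\bar\beta$. Finally, $\sqrt n\,\xi_n\to_dN(0,\Omega)$ by the central limit theorem. \qed

\subsection{Proof of Proposition \ref{pp:asym}}

In case (b), $m_\gamma(t)=\E W+\Cov(W,T_\gamma)(t-\E T_\gamma)/\Var(T_\gamma)$, which is smooth. In case (a), \eqref{eq:bayes} gives $m_\gamma(t)=\E[Wf(t-W'\gamma|W)]/p_\gamma(t)$. The numerator and denominator are Lipschitz in $(t,\gamma)$, and the denominator is positive. This proves the first claim.

For the second, \eqref{eq:bayes} and dominated convergence show that $r(t)=\E[Y|T_\gamma=t]$ is continuous. Choose $a<\E Y<b$ with $\omega>0$ on $(a,b)$, and suppose that $\omega(\pi_\gamma)=0$ almost surely. Since $\E\pi_\gamma=\E Y$, there is a finite $t_0$ such that, almost surely, $\pi_\gamma\le a$ on $\{T_\gamma<t_0\}$ and $\pi_\gamma\ge b$ on $\{T_\gamma\ge t_0\}$. By Lemma \ref{lm:iso} (a), $\E[(Y-\pi_\gamma)\1\{T_\gamma\ge t\}]\le0$ for all $t$, with equality at $t_0$. Subtracting, we find for every $e>0$ that
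\[
\E[Y\,|\,t_0\le T_\gamma<t_0+e]\ge b,\qquad \E[Y\,|\,t_0-e\le T_\gamma<t_0]\le a .
\]
Letting $e\to0$ gives $b\le r(t_0)\le a$, a contradiction. \qed

\subsection{Proof of Corollary \ref{cl:boot}}

The proofs of Lemma \ref{lm:lin} and of the expansion in \eqref{eq:AN} use the empirical measure only through Lemma \ref{lm:iso} and \eqref{eq:donsker}. The lemma applies to the bootstrap measure $\E_n^*$. On a Donsker class, $\sqrt n(\E_n^*-\E_n)$ converges conditionally, in probability, to the same tight limit as the empirical process \citep[Theorem 3.6.1]{vw}. So \eqref{eq:donsker} holds for $\E_n^*-\E=(\E_n^*-\E_n)+(\E_n-\E)$ under the joint law of the data and the resample. Hence $\widehat\beta^*=\beta_0+A^{-1}\xi_n^*+o_p(n^{-1/2})$, where $\xi_n^*$ is $\xi_n$ with $\E_n^*$ in place of $\E_n$. Subtract \eqref{eq:AN} and apply the bootstrap central limit theorem to $\sqrt n(\xi_n^*-\xi_n)$. By Markov's inequality, the remainder is also conditionally negligible in probability. \qed

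\subsection{Proof of Corollary \ref{cl:comp}}

Each step replaces the retained half of the ellipsoid by an ellipsoid that contains it and has at most $\exp\{-1/(2k+2)\}$ times the previous volume \citep[Chapter 3]{gls}. For $k=1$ this is bisection. If the algorithm does not stop early, the final volume is smaller than that of a ball of radius $1/n$.

With probability tending to one, \eqref{eq:far} and \eqref{eq:near} hold, $\sup_B\|G_n\|\le C$, $\|\bar\beta-\beta_0\|+r_n\le\rho_n$, and the ball $B_n$ of radius $1/n$ around $\bar\beta$ lies in $B$. Let $\gamma\in B$ and $\|\gamma-\bar\beta\|\ge r_n$. Since $nr_n\to\infty$, \eqref{eq:far} and \eqref{eq:near} give $G_n(\gamma)'(\beta-\gamma)>0$ for all $\beta\in B_n$ when $n$ is large. At such a center the algorithm does not stop, and the cut retains $B_n$. Cuts at centers outside $B$ also retain $B_n$. By the volume bound, some visited center in $B$ is therefore within $r_n$ of $\bar\beta$.

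It follows that $\|G_n(\widetilde\beta)\|\le C_1r_n$. For large $n$, \eqref{eq:far} then excludes $\|\widetilde\beta-\beta_0\|>\rho_n$, and \eqref{eq:near} gives $\|\widetilde\beta-\bar\beta\|\le(2C_1/\lambda)r_n$. \qed

\subsection{Proof of Corollary \ref{cl:adapt}}

The functions averaged in the definition of $C_n$ and in \eqref{eq:select} form classes with polynomial uniform covering numbers and square integrable envelopes. Their sample means are thus uniformly within $O_p(n^{-1/2})=o_p(\kappa_n)$ of their expectations. We also use that a finite signed measure which is nonnegative on all rectangles is nonnegative.

(a) The function $\Psi(\beta)=\inf_D\E[(2\eta-1)T_\beta\1\{X\in D\}]$ is Lipschitz. It is zero at $\beta_0$ and negative elsewhere in $B$. So, with probability tending to one, $C_n$ contains the ball of radius $c\kappa_n$ around $\beta_0$ and is contained in any given neighborhood of $\beta_0$.

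(b) Choose $\rho_n\to0$, with $\rho_n\ge n^{-1/4}$, such that $C_n$ lies within $\rho_n$ of $\beta_0$ with probability tending to one. By the proof of (a), the convex set $C_n$ also contains $\bar\beta$ with probability tending to one. The proof of Theorem \ref{thm:normal} applies with $C_n$ in place of $B$. Assumption \ref{as:asym} (iv) entered only through \eqref{eq:far}, which is now vacuous.

(c) Let $\Delta_j(\gamma)=\inf_{\tau\in\cT_j}\sup_a\inf_D\E[(\eta-\tau)\sgn(T_\gamma-a)\1\{X\in D\}]\le0$. This is continuous in $\gamma$ by \eqref{eq:cont}. The supremum over $a\in[-\infty,\infty]$ is attained because $T_\gamma$ has no atoms. Thus $\Delta_j(\beta_0)=0$ if and only if all levels in $\cT_j$ are parallel. For each of the finitely many $j<j_0$, part (a) shows that the left side of \eqref{eq:select} tends in probability to $\Delta_j(\beta_0)<0$. For $j=j_0$, the choice $\gamma=\beta_0$ shows that \eqref{eq:select} holds with probability tending to one. The last claim follows from (b). \qed

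\subsection{Proof of Theorem \ref{thm:sharp}}

The closure of $\cT$ is null if and only if $S$ is null.

\medskip\noindent{\bf Case: $S$ is null.}
Fix any estimator $\widehat\beta_n$. For a positive integer $N$, let
\[
\Theta_N=\big\{\theta=(\beta_0,\nu)\in\Theta:\ P_\theta(\sqrt n\|\widehat\beta_n-\beta_0\|\le N)\ge3/4\text{ for all }n\ge N\big\}.
\]
Every point of root-$n$ consistency lies in some $\Theta_N$. For each $n$, the law of the sample is continuous in $\theta$ in total variation. So the displayed probability is upper semicontinuous, and $\Theta_N$ is closed in $\Theta$. We show that it has empty interior. Then $\bigcup_N\Theta_N$ is meager, and by Baire's theorem it is a proper subset of $\Theta$.

Suppose that $\theta=(\beta_0,\nu)$ is interior to $\Theta_N$. Since $S$ is closed and $\Pr(T\in S)=0$, there is a smooth $\zeta:\R\to[0,1]$, with compact support disjoint from $S$, such that
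\[
\E[W_1^2(1-\zeta(T))^2]\le1/(12N^2).
\]
For $r>0$, let $\chi$ be smooth and compactly supported, with $|\chi(u)|\le\min\{|u|,r\}$ and $\chi(u)=u$ near zero. Let $e_1$ be the first unit vector. Put $u_n(w)=3Nw_1/\sqrt n$ and
\begin{gather*}
\beta_n=\beta_0+3Ne_1/\sqrt n,\qquad \Phi_n(t,w)=t-\zeta(t)\chi(u_n(w)),\\
\nu_n(t,w)=\Phi_n(t,w)-t+\nu(\Phi_n(t,w),w).
\end{gather*}
For $t\in S$ we have $\Phi_n(t,w)=t$, so $\nu_n\in\mathcal N$. The norm of $\Phi_n-t$ is at most $r\|\zeta\|+o(1)$, because each derivative in $w$ contributes a factor $n^{-1/2}$. The derivatives of $\nu$ are bounded and uniformly continuous, so by the chain rule $\limsup_n\|\nu_n-\nu\|\to0$ as $r\to0$. Fix $r$ so small that $\theta_n=(\beta_n,\nu_n)\in\Theta_N$ for all large $n$.

Write $u_n=u_n(W)$, so that $T_{\beta_n}=T+u_n$. The map $t\mapsto t+\nu(t,w)$ is $3/2$-Lipschitz. Hence the conditional log-odds of $Y$ under $\theta_n$ and $\theta$ differ by at most $\frac32|u_n-\zeta(T+u_n)\chi(u_n)|$. The Kullback--Leibler divergence between two Bernoulli laws is at most one eighth of the squared difference of their log-odds. By dominated convergence, the divergence between the laws of the two samples has limit superior at most
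\[
\tfrac18\cdot\tfrac94\cdot9N^2\,\E[W_1^2(1-\zeta(T))^2]<\tfrac14 .
\]
By Pinsker's inequality, their total variation distance is eventually below $1/2$. But the event $\{\sqrt n\|\widehat\beta_n-\beta_0\|\le N\}$ has probability at least $3/4$ under $\theta$. It has probability at most $1/4$ under $\theta_n$, because $\theta_n\in\Theta_N$ and $\sqrt n\|\beta_n-\beta_0\|=3N$. This is a contradiction.

\medskip\noindent{\bf Case: $S$ has positive measure.}
By the Cantor--Bendixson theorem, $S$ contains a compact set $S_0$ of positive measure with no isolated points. Both $\nu$ and $\partial_t\nu$ vanish on $S_0\times\R^k$, so $|\nu(t,w)|\le\operatorname{dist}(t,S_0)^2$.

Let $\gamma_n$ be the maximum score estimator over $B$ from the first half of the sample. Since $|\nu(t,w)|\le|t|/2$ and $X$ is Gaussian, the population score at $\gamma\in B$ falls short of its maximum by $\E[|2\eta-1|\1\{TT_\gamma<0\}]\ge c\|\gamma-\beta_0\|^2$. For $\|\gamma-\beta_0\|\le\rho$, the score differences form a VC class with envelope $\1\{|T|\le\rho\|W\|\}$, whose second moment is $O(\rho)$. The cube-root rate argument (\citealp{kp}; \citealp[Theorem 3.2.5]{vw}) gives $\gamma_n-\beta_0=O_p(n^{-1/3})$.

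Condition on the first half, and put $U=T_{\gamma_n}$ and $\widetilde Y=(Y-\Lambda(U))/\Lambda'(U)$. On $\{U\in S_0\}$, the variable $\widetilde Y$ is bounded and $\operatorname{dist}(T,S_0)\le|W'(\beta_0-\gamma_n)|$. On that event, therefore,
\[
\E[\widetilde Y|X]=W'(\beta_0-\gamma_n)+O(\|W\|^2\|\beta_0-\gamma_n\|^2).
\]
Regress $\widetilde Y$ on $W$ by least squares, using the observations in the second half with $U\in S_0$. The Gaussian law of $(U,W)$ converges in total variation to that of $(T,W)$. So the Gram matrix, divided by the size of the second half, tends in probability to the nonsingular matrix $\E[\1\{T\in S_0\}WW']$. The regression coefficient is thus $\beta_0-\gamma_n+O_p(n^{-1/2}+n^{-2/3})$. Adding it to $\gamma_n$ gives a root-$n$ consistent estimator. \qed

\end{document}
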